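\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ew}{\mathsf{E}}
\newcommand{\Pw}{\mathsf{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Does One Counterexample Suffice?\\ Limits of Social Learning with the Uncertain Likelihood Ratio under Unlimited Prior Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-Bayesian social learning with uncertain models, agents score each hypothesis against a model of complete ignorance. On a finite network with unlimited prior evidence, one agent whose signals contradict a hypothesis is known to make the whole group reject it. We study how far this guarantee extends. We assume unlimited prior evidence, independent signals with $K$ outcomes whose probabilities are bounded below, and lazy symmetric weights that are bounded below on edges. On an infinite network, the power-mean rule with exponent $p$ learns in probability, for all $K$ and all models, in exactly two cases: $-1<p<0$ and the network is recurrent, or $p=0$ and the truncated Green function grows faster than $\log t$. The DeGroot rule accepts every hypothesis that only finitely many agents contradict. On the lazy square lattice, the log-linear rule follows a single dissenter whose Kullback--Leibler divergence exceeds $\pi(K-1)/4$, and overrules one whose divergence is smaller. When the other agents' models are drawn uniformly at random, no model of ignorance built from past signals lowers this threshold. On a transient network, no rule that dominates the weighted harmonic mean rejects every false hypothesis. Finally, for $-1<p<0$, letting the weights on neighbors fade restores learning on all of these networks.
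\end{abstract}

\section{Introduction}

Non-Bayesian social learning \cite{JMST} describes how networked agents can identify a state of the world by mixing private signals with their neighbors' beliefs. Its appeal lies in a division of labor: a false hypothesis has to be recognized by only one agent, and the network does the rest.

Hare, Uribe, Kaplan and Jadbabaie \cite{HUKJ} carried this theory to agents who learn their models from prior evidence. Their beliefs are not normalized over the hypotheses. Each hypothesis is compared with a \emph{vacuous} model, and is accepted if its belief is large and rejected if its belief is small. For unlimited evidence they proved that, under both the log-linear and the DeGroot rule, the belief in the truth diverges, while one dissenting agent drives the belief in a false hypothesis to zero. They stress that finitely many agreeing agents cannot offset one counterexample \cite[Sec.~V-B]{HUKJ}.

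This guarantee hides a competition that is absent from the classical theory. There, an agent who cannot tell two hypotheses apart contributes nothing to their ratio. Here such an agent supports the false hypothesis. The hypothesis predicts its signals better than the vacuous model does, so its likelihood ratio grows like $t^{(K-1)/2}$. On a fixed finite network, the dissenter's exponential decay wins in the end. On a large network, however, the dissenter's influence spreads ever more thinly, while the support is produced everywhere.

In this work we determine the outcome of this competition for all power-mean rules. Table~\ref{tab} summarizes the answer. Neither rule of \cite{HUKJ} learns on the square lattice. The rules strictly between the harmonic and the geometric mean learn on every recurrent network, and no power mean with fixed weights does more. We also locate the threshold of the log-linear rule on the plane. On a torus with $m$ agents, this threshold separates a dissenter who rejects in a time independent of $m$ from one who accepts the false hypothesis for a time of order $m\log m$.

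\begin{table}[h]
\centering
\caption{Infinite networks on which each rule learns (Assumptions \ref{as:net} and \ref{as:sig}, Definition \ref{def:learn})}
\label{tab}
\begin{tabular}{l|l}
Rule & Networks \\ \hline
$p>0$, including DeGroot ($p=1$) & none \\
Log-linear ($p=0$) & those with $G_t(o,o)/\log t\to\infty$ \\
$-1<p<0$ & the recurrent ones \\
$p\le -1$, including harmonic ($p=-1$) & none \\
$-1<p<0$ with fading weights & all
\end{tabular}
\end{table}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:pf} states the problem and the results. Section~\ref{sec:walk} studies the likelihood update along a random walk. Sections~\ref{sec:ll}, \ref{sec:neg} and \ref{sec:pos} treat zero, negative and positive exponents. Section~\ref{sec:ex} works out the lattice examples, and Section~\ref{sec:con} concludes.

\textbf{Notation:} Agents are indexed by $i,j,j',o$, times by $s,t,u$, and outcomes by $k$. We put $d=K-1$. Logarithms are natural, and $\pi$ without a subscript is the circle constant. The symbols $\Prob,\E$ refer to the signals, and $\Pw,\Ew$ refer to an auxiliary random walk. The positive constants $c,C$ may change from line to line. They never depend on time or on the path of the walk.

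\section{Literature Review}\label{sec:lit}

\subsection{Non-Bayesian Social Learning}

For normalized beliefs on finite networks, Molavi, Tahbaz-Salehi and Jadbabaie \cite{MTJ} proved learning for a class of rules containing the power means with $-1\le p\le1$. They also allowed the weights on neighbors to fade. Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite{ORC} extended this to heterogeneous and time-varying rules. Kayaalp et al.\ \cite{KITS} compared the rates of arithmetic and geometric pooling. The min-rule of Mitra, Richards and Sundaram \cite{MRS} rejects at least at the rate of the best-informed agent, and some harmonic rules in \cite{ORC} match that rate. Our last theorem borrows fading weights from \cite{MTJ,ORC} and obtains the same rate in the present setting.

DeGroot averaging of fixed initial opinions on infinite graphs is studied in \cite{AAAP}. The effect of stubborn agents before the network has mixed is studied through random walks in \cite{VS}. Neither model has a vacuous normalizer, so the competition described above does not occur there.

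\subsection{Uncertain Models}

The results of \cite{HUKJ} were extended to time-varying directed graphs \cite{UHKJ}, Gaussian signals \cite{Gauss} and general parametric families \cite{General}. These works fix a finite network and then let time grow. We know of no earlier criterion for learning with these models on infinite networks.

Several ideas used below come from other areas. The term $\frac d2\log t$ is the redundancy of universal coding \cite{Ris}. Theorem~\ref{thm:opt} is a weighted network version of the martingale argument for the efficiency of Bayesian forecasts \cite{Daw}. Harmonic pooling amounts to averaging e-values \cite{VW}. The path representation and the truncated second moment method are standard for directed polymers \cite{Com}. It is also classical that an arbitrarily small reward at one site pins a recurrent walk but not a transient one \cite{Gia}. The additional difficulty here is that every site carries weights that depend on its whole past, and these weights produce a polynomial drift that competes with the dissenter.

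\section{Problem Formulation, Algorithms and Results}\label{sec:pf}

\subsection{Signals, Hypotheses, and the Likelihood Update}

The set of agents $\mathcal M$ is finite or countably infinite, with at least two elements. At each time $t\ge1$, agent $i$ observes $\omega_{it}\in\{1,\dots,K\}$ with distribution $\pi_i^*$. Let $n_{ikt}$ count its observations of $k$ up to time $t$, and let $\F_t$ be generated by all signals up to time $t$.

A hypothesis $\theta$ assigns a distribution $\pi_i$ to each agent, and the truth $\theta^*$ assigns $\pi_i^*$. Put $D_i=D_{KL}(\pi_i^*\|\pi_i)$. The \emph{dissenters} are the agents in $\Sd=\{i:D_i>0\}$, and $\theta$ is \emph{false} if $\Sd\neq\emptyset$.

We work with unlimited prior evidence, which is the regime in which \cite{HUKJ} proves learning. The likelihood update of \cite[Sec.~V]{HUKJ} is then
\begin{equation}\label{eq:ell}
\ell_{it}=\frac{\pi_i(\omega_{it})}{q_{it}(\omega_{it})},\qquad q_{it}(k)=\frac{n_{ik,t-1}+1}{t+d},
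\end{equation}
where $q_{it}$ is the prediction of the vacuous model. We write $\ell^*_{it}$ for the update of $\theta^*$, and $\Lambda_i(t)=\prod_{s\le t}\ell_{is}$.

\subsection{Social Learning Rules}

Given a weight matrix $\A$, define the weighted power means
\[
\Psi^p_i(\boldsymbol\mu)=\Big(\sum_j[\A]_{ij}\mu_j^p\Big)^{1/p}\quad(p\ne0),\qquad
\Psi^0_i(\boldsymbol\mu)=\prod_j\mu_j^{[\A]_{ij}}.
\]
The \emph{rule with exponent $p$} is
\begin{equation}\label{eq:rule}
\mu_{i0}(\theta)=1,\qquad \mu_{it}(\theta)=\ell_{it}\,\Psi^p_i(\boldsymbol\mu_{t-1}(\theta)).
\end{equation}
The log-linear and DeGroot rules of \cite{HUKJ} are the cases $p=0$ and $p=1$.

Two of our lower bounds allow both the aggregation and the vacuous model to be redesigned. A \emph{rule of order at least $p$} is any family of positive random variables satisfying
\begin{equation}\label{eq:gen}
\tilde\mu_{i0}=1,\qquad \tilde\mu_{it}\ge\frac{\pi_i(\omega_{it})}{\tilde q_{it}(\omega_{it})}\,\Psi^p_i(\tilde{\boldsymbol\mu}_{t-1}),
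\end{equation}
where each $\tilde q_{it}$ is a positive probability vector determined by the signals of all agents before time $t$.

\subsection{Assumptions and Definitions}

The following two assumptions hold throughout, with one stated exception in Theorem~\ref{thm:opt}.

\begin{assumption}\label{as:net}
The graph is undirected and connected. The matrix $\A$ is symmetric and stochastic, with $[\A]_{ii}\ge1/2$. There is $\eta>0$ such that, for $i\ne j$, $[\A]_{ij}\ge\eta$ on edges and $[\A]_{ij}=0$ otherwise.
\end{assumption}

The lazy Metropolis weights used in the simulations of \cite{HUKJ} satisfy this on every connected graph of bounded degree.

\begin{assumption}\label{as:sig}
The signals are independent across agents and times. There is $b>0$ such that $\pi_i^*(k)\ge b$ and $\pi_i(k)\ge b$ for all $i,k$.
\end{assumption}

\begin{definition}\label{def:learn}
A rule \emph{learns} on a network if the following holds for every $K\ge2$, all models satisfying Assumption~\ref{as:sig}, and every agent $i$: in probability, $\mu_{it}(\theta^*)\to\infty$, and $\mu_{it}(\theta)\to0$ whenever $\theta$ is false.
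\end{definition}

Define the truncated Green function and the dissent accumulated at agent $i$ by
\[
G_t(i,j)=\sum_{n=0}^{t-1}[\A^n]_{ij},\qquad \Gamma_{it}=\sum_jD_j\,G_t(i,j).
\]
The network is \emph{recurrent} if $G_\infty(o,o)=\infty$, and \emph{transient} otherwise. If $r=\mathrm{dist}(i,o)+\mathrm{dist}(o,j)$, then
\begin{equation}\label{eq:comp}
G_{t+r}(i,j)\ge\eta^rG_t(o,o).
\end{equation}
Hence the conditions in the next theorem do not depend on the choice of $o$.

\subsection{Main Results}

\begin{theorem}[Classification]\label{thm:main}
On an infinite network, the rule with exponent $p\in\mathbb R$ learns if and only if one of the following holds:
\begin{enumerate}
\item $-1<p<0$ and the network is recurrent;
\item $p=0$ and $G_t(o,o)/\log t\to\infty$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:pos}. Every failure in this theorem occurs for each fixed $K\ge2$, except that for $0<p<1$ a large $K$ may be needed. The next four results quantify the failures. The first describes the log-linear beliefs uniformly over networks.

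\begin{theorem}[Log-linear beliefs]\label{thm:ll}
Let $p=0$. On every network, finite or infinite, for all $i$ and all $t\ge2$,
\[
\E\Big|\log\mu_{it}(\theta)-\frac d2\log t+\Gamma_{it}\Big|\le C\sqrt{\log t+\Gamma_{it}},
\]
where $C$ depends only on $K$ and $b$.
\end{theorem}

One might hope to shrink the term $\frac d2\log t$ by choosing a better vacuous model. For generic models this is impossible, even if the vacuous model sees the data of the whole network.

\begin{theorem}[No vacuous model does better]\label{thm:opt}
Let the network be infinite. Fix a finite set $\Sd$ of dissenters and their models. For $j\notin\Sd$, draw $\pi_j=\pi_j^*$ independently and uniformly from the simplex, dropping the lower bound $b$ for these agents. Take any rule of order at least $0$ whose predictions $\tilde q$ depend on this draw only through past signals. Then for every $i$ and $\epsilon>0$, with probability tending to one over the models and the signals,
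\[
\log\tilde\mu_{it}\ge\frac d2\log t-\Gamma_{it}-\epsilon(\log t+\Gamma_{it}).
\]
The log-linear rule \eqref{eq:rule} also satisfies the reverse inequality with $+\epsilon$ in place of $-\epsilon$.
\end{theorem}

\begin{theorem}[Barrier above the harmonic mean]\label{thm:bar}
On any network, let $\Sd=\{o\}$ and suppose that $\pi^*_o(k)\le(1+\epsilon)\pi_o(k)$ for all $k$. If $\epsilon G_t(o,o)\le1/2$, then every rule of order at least $-1$ satisfies
\[
\Prob(\tilde\mu_{it}\le1/\upsilon)\le2/\upsilon\qquad\text{for all $i$ and all $\upsilon>0$.}
\]
In particular, on a transient network there is a false hypothesis whose belief tends to zero under no such rule.
\end{theorem}

The aggregation functions of \cite{ORC} lie above the harmonic mean formed with their trust weights. They are therefore covered whenever those weights equal $\A$.

\begin{theorem}[Positive exponents]\label{thm:pos}
Let the network be infinite, let $p>0$, and let $\Sd$ be finite. For every $i$ and $\epsilon>0$, with probability tending to one,
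\begin{equation}\label{eq:pos}
\frac{\log\mu_{it}(\theta)}{\log t}\ge\frac{(1+p)d}{2}-\frac1{2p}-\epsilon .
\end{equation}
In particular, the DeGroot belief is at least $t^{K-3/2-\epsilon}$. The exponent is attained on $\mathbb Z$ with $[\A]_{j,j\pm1}=1/4$: if $0<p<1$ and $\Sd$ is finite and nonempty, the left side of \eqref{eq:pos} converges in probability to $(1+p)d/2-1/(2p)$.
\end{theorem}

Finally, the barrier disappears when the weights may change with time.

\begin{theorem}[Fading weights]\label{thm:fade}
Let $-1<p<0$. At time $t$, use $\A_t=(1-1/t)\mathbf I+\A/t$ in place of $\A$ in \eqref{eq:rule}. There are $c,C$ depending only on $p,K,b$ such that, on every network, for all $i$ and $T\ge2$,
\[
\Prob\big(\mu_{it}(\theta^*)\ge t^c\text{ for all }t\ge T\big)\ge1-CT^{-c}.
\]
Moreover, $\limsup_{t\to\infty}t^{-1}\log\mu_{it}(\theta)\le-\sup_jD_j$ almost surely.
\end{theorem}

\section{The Likelihood Update Along a Random Walk}\label{sec:walk}

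Fix $i$ and $t$. Let $X_t=i,X_{t-1},\dots,X_1$ be a Markov chain with transition matrix $\A$. It runs backward in time and is independent of the signals. For any sequence $x=(x_1,\dots,x_t)$ of agents, put
\[
L_t(x)=\prod_{s\le t}\ell_{x_ss},\qquad L^*_t(x)=\prod_{s\le t}\ell^*_{x_ss}.
\]
Iterating \eqref{eq:rule} gives
\begin{equation}\label{eq:path}
\mu_{it}(\theta)^p=\Ew\,L_t(X)^p\quad(p\ne0),\qquad \log\mu_{it}(\theta)=\Ew\log L_t(X)\quad(p=0).
\end{equation}
In particular, the beliefs are nondecreasing in $p$.

\subsection{Estimates for the Signals}

The constants in this subsection depend only on $K$, $b$ and the exponent under discussion. The first lemma needs no uniform bound $b$. It shows that $1/\ell^*$ is controlled forward in time and that $\ell$ is controlled backward in time.

\begin{lemma}\label{lem:mart}
We have $\E[1/\ell^*_{js}\mid\F_{s-1}]=1$ and $\E\,\ell_{js}\le1+d/s$. For every sequence $x$,
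\[
\E[1/L^*_t(x)]=1,\qquad \E\,L_t(x)\le(t+1)^d .
\]
\end{lemma}

\begin{proof}
The claims about $1/\ell^*$ and $1/L_t^*$ follow from $\sum_kq_{js}(k)=1$. Let $\mathcal B_s$ be generated by the counts of all agents at the times $u\ge s$. These $\sigma$-fields decrease in $s$, and $\ell_{ju}$ is $\mathcal B_s$-measurable for $u>s$. By exchangeability, $\Prob(\omega_{js}=k\mid\mathcal B_s)=n_{jks}/s$. When $\omega_{js}=k$ we have $\ell_{js}=(s+d)\pi_j(k)/n_{jks}$. Hence
\[
\E[\ell_{js}\mid\mathcal B_s]=\frac{s+d}{s}\sum_{k:\,n_{jks}>0}\pi_j(k)\le1+\frac ds .
\]
Condition successively on $\mathcal B_1,\mathcal B_2,\dots$ and use $1+d/s\le(1+1/s)^d$.
\end{proof}

Define the error of the vacuous prediction and the conditional moments of the update by
\[
V_{js}=\sum_k\frac{(q_{js}(k)-\pi^*_j(k))^2}{\pi^*_j(k)},\qquad F_{js}(p)=\E[(\ell^*_{js})^p\mid\F_{s-1}].
\]
Both are $\F_{s-1}$-measurable.

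\begin{lemma}\label{lem:V}
For $s\le u$ and $z>0$,
\[
\E V_{js}=\frac ds+O(s^{-2}),\qquad \Prob(sV_{js}>z)\le Ce^{-cz},\qquad 0\le\mathrm{Cov}(V_{js},V_{ju})\le\frac C{u^2}.
\]
If $V_{js}\le b/4$, then
\begin{equation}\label{eq:F}
F_{js}(p)=1+\tfrac12p(1+p)V_{js}+O(V_{js}^{3/2}).
\end{equation}
Without this restriction, $F_{js}(-2)=1+V_{js}\le1/b$, and $F_{js}(-a)\le1-cV_{js}$ for $0<a<1$.
\end{lemma}

\begin{proof}
Write $|v|^2=\sum_kv(k)^2/\pi^*_j(k)$ and $T_s=(s+d)(q_{js}-\pi_j^*)$. Then $V_{js}=|T_s|^2/(s+d)^2$ and
\begin{equation}\label{eq:T}
T_s(k)=1-K\pi_j^*(k)+\sum_{u<s}\big(\one\{\omega_{ju}=k\}-\pi^*_j(k)\big).
\end{equation}
The increments are independent, bounded and centered, with mean squared norm $d$. This gives the mean, and Hoeffding's inequality gives the tail. Since $\E[|T_u|^2\mid\F_{s-1}]=|T_s|^2+d(u-s)$, we have $\mathrm{Cov}(|T_s|^2,|T_u|^2)=\mathrm{Var}|T_s|^2\le Cs^2$. This gives the covariance bound.

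Next put $y_k=q_{js}(k)/\pi^*_j(k)-1\in[-1,1/b]$. Then
\begin{equation}\label{eq:y}
\sum_k\pi^*_j(k)y_k=0,\qquad\sum_k\pi^*_j(k)y_k^2=V_{js},\qquad y_k^2\le V_{js}/b,
\end{equation}
and $F_{js}(p)=\sum_k\pi^*_j(k)(1+y_k)^{-p}$. Taylor's theorem gives \eqref{eq:F}. The case $p=-2$ equals $\sum_kq_{js}(k)^2/\pi^*_j(k)$. The last claim follows from $(1+y)^a\le1+ay-cy^2$ on $[-1,1/b]$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $w_s(j)\ge0$ be deterministic and finitely supported, with $\sum_jw_s(j)\le1$ for each $s$. For $t\ge2$,
\[
\E\Big|\sum_{s\le t}\sum_jw_s(j)\Big(\log\ell^*_{js}-\frac d{2s}\Big)\Big|\le C\sqrt{\log t}.
\]
\end{lemma}

\begin{proof}
With $y=y_{\omega_{js}}$, write
\[
\log\ell^*_{js}=-\log(1+y)=\tfrac12V_{js}+\xi_{js}+e_{js},\qquad \xi_{js}=-y+\tfrac12(y^2-V_{js}).
\]
If $V_{js}\le b/4$, then $|e_{js}|\le CV_{js}^{3/2}$. The opposite event has probability at most $Ce^{-cs}$, and on it $|e_{js}|\le C\log(s+1)$. Thus $\E|e_{js}|\le Cs^{-3/2}$, and these terms contribute $O(1)$.

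By \eqref{eq:y} and independence across agents, the $\xi_{js}$ are centered and orthogonal, with variance at most $C/s$. Their weighted sum has variance at most $C\log t$.

Finally, the weighted sum of $V_{js}-d/s$ has mean $O(1)$. Its variance is at most
\[
2\sum_{u\le t}\sum_jw_u(j)\sum_{s\le u}\frac C{u^2}\le C\log t. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decay}
For $0<a<1$ and every sequence $x$, we have $\E\,L^*_t(x)^{-a}\le Ct^{-c}$.
\end{lemma}

\begin{proof}
Let $a'=(1+a)/2$. By Lemma~\ref{lem:V}, $L_t^*(x)^{-a'}\exp(c\sum_{s\le t}V_{x_ss})$ has mean at most one. H\"older's inequality then gives, for some $c'>0$,
\begin{equation}\label{eq:hold}
\E\,L_t^*(x)^{-a}\le\Big(\E\exp\Big(-c'\sum_{s\le t}V_{x_ss}\Big)\Big)^{1-a/a'}.
\end{equation}
For $r\ge0$ let
\[
Y_r=\sum_{2\cdot4^r<s\le4^{r+1}}\min(V_{x_ss},1/s).
\]
This variable lies in $[0,1]$ and is $\F_{4^{r+1}}$-measurable.

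Fix $s$ in this range and condition on $\F_{4^r}$. By \eqref{eq:T}, the coordinate $T_s(1)$ of agent $x_s$ is a constant plus a centered binomial variable with at least $s/4$ trials. Its conditional second moment is at least $cs$, and its conditional fourth moment is at most $C$ times the square of the second. By the Paley--Zygmund inequality, $V_{x_ss}\ge c/s$ with conditional probability at least $c$.

Thus $\E[Y_r\mid\F_{4^r}]\ge c$, and convexity gives $\E[e^{-c'Y_r}\mid\F_{4^r}]\le1-c(1-e^{-c'})$. Multiply these bounds over $r<\lfloor\log_4t\rfloor$ and apply \eqref{eq:hold}.
\end{proof}

\subsection{Estimates for the Walk}

Given $s_0\ge1$, call a sequence $x$ \emph{thin} if
\[
\#\{u\le s:x_u=x_s\}\le s^{11/20}\qquad\text{for all }s_0<s\le t.
\]
For finitely supported $f$, define the energy
\[
\mathcal E(f)=\langle f,(\mathbf I-\A)f\rangle=\sum_{\text{edges }\{j,j'\}}[\A]_{jj'}\,(f(j)-f(j'))^2 .
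\]
If $f$ changes by at least $\Delta$ along a simple path with at most $R$ edges, then $\mathcal E(f)\ge\eta\Delta^2/R$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:walk}
On an infinite network the following hold.
\begin{enumerate}
\item $[\A^n]_{jj'}\le C(n+1)^{-1/2}$ for all $j,j',n$.
\item $\Pw(X\text{ is not thin})\le C\exp(-cs_0^{1/20})$.
\item Let $X'$ be an independent copy of $X$, fix $B>0$, and put
\[
Z=\prod_{s_0<s\le t}\big(1+Bs^{-4/5}\one\{X_s=X'_s\}\big).
\]
For all sufficiently large $s_0$ and all $t$, we have $\Ew Z^\lambda\le2$ with $\lambda=s_0^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) This is Nash's argument. Let $f_n$ be a row of $\A^n$, let $g_n=\|f_n\|_2^2$, and let $h=\max f_n\ge g_n$. Fewer than $2/h$ agents have $f_n>h/2$. So $f_n$ drops by at least $h/2$ along a path with at most $2/h$ edges, and $\mathcal E(f_n)\ge\eta h^3/8$. Laziness gives $0\preceq\A\preceq\mathbf I$, hence
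\[
g_n-g_{n+1}=\langle f_n,(\mathbf I-\A^2)f_n\rangle\ge\mathcal E(f_n)\ge\eta g_n^3/8 .
\]
It follows that $g_n^{-2}\ge1+\eta n/4$. Apply the Cauchy--Schwarz inequality to $\A^n=\A^{\lfloor n/2\rfloor}\A^{\lceil n/2\rceil}$.

For the other two parts we use Khas'minskii's bound. For a fixed sequence $x$ and numbers $a_s\ge0$,
\begin{equation}\label{eq:khas}
\max_{u\le t}\sum_{s\le u}\frac{a_s}{\sqrt{u-s+1}}\le c\quad\Longrightarrow\quad\Ew\prod_{s\le t}\big(1+a_s\one\{X_s=x_s\}\big)\le2 .
\end{equation}
To see this, expand the product. By the Markov property and part 1, the terms with $n$ indicators sum to at most $2^{-n}$ when $c$ is small.

2) Condition on $X_s=j$. Apply \eqref{eq:khas} with horizon $s$, the constant sequence $j$, and $a_u=c/\sqrt s$. By Markov's inequality, thinness fails at time $s$ with probability at most $2\exp(-cs^{1/20})$. Sum over $s>s_0$.

3) Condition on $X'$. Take $a_s=(1+Bs^{-4/5})^\lambda-1\le2B\lambda s^{-4/5}$ for $s>s_0$, and $a_s=0$ otherwise. Since $\sum_{s\le u}s^{-4/5}(u-s+1)^{-1/2}\le Cu^{-3/10}$, the maximum in \eqref{eq:khas} is at most $CBs_0^{-1/20}$.
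\end{proof}

\begin{lemma}\label{lem:avoid}
Let the network be infinite and $\Sd$ finite. There are $r$ and $c>0$, depending on $i$ and $\Sd$, such that for all large $t$,
\[
\Pw(X_s\notin\Sd\text{ for all }s\le t-r)\ge c\,(t\log t)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Assume $\Sd\ne\emptyset$. Let $\mathbf Q$ be $\A$ with the rows and columns in $\Sd$ set to zero. Let $h_0$ be the indicator of the complement of $\Sd$, and put $h_n=\mathbf Q^nh_0$. Then $h_n(j)$ is the probability that a walk from $j$ avoids $\Sd$ at steps $0,\dots,n$. The function $\beta=h_0-h_1$ vanishes on $\Sd$ and equals $\sum_{j'\in\Sd}[\A]_{jj'}$ at $j\notin\Sd$. It has finite support.

The function $v=1-h_t$ is finitely supported and equals one on $\Sd$. Off $\Sd$ we have $(\mathbf I-\A)v=-\mathbf Q^t\beta$. The sum of $(\mathbf I-\A)v$ over $\Sd$ is $\langle\beta,h_t\rangle$. By symmetry of $\mathbf Q$,
\[
\mathcal E(v)=\langle\beta,h_t\rangle-\langle h_0-h_t,\mathbf Q^t\beta\rangle=\langle\beta,h_{2t}\rangle .
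\]
The Carne--Varopoulos bound \cite[Ch.~13]{LP} states that $[\A^n]_{jj'}\le2\exp(-\mathrm{dist}(j,j')^2/(2n))$ for symmetric stochastic $\A$. A union bound gives $v\le1/2$ at distance $R=\lceil\sqrt{2t\log(4t|\Sd|)}\,\rceil$ from $\Sd$. Hence $\mathcal E(v)\ge\eta/(4R)$.

Therefore some $j$ in the support of $\beta$ has $h_t(j)\ge h_{2t}(j)\ge c(t\log t)^{-1/2}$. Let $r$ be the largest distance from $i$ to this support. By laziness, $\Pw(X_{t-r}=j)\ge\eta^r$. The Markov property finishes the proof.
\end{proof}

\section{Limits of Log-Linear Aggregation}\label{sec:ll}

In this section $w_s(j)=[\A^{t-s}]_{ij}$.

\begin{proof}[Proof of Theorem~\ref{thm:ll}]
By \eqref{eq:path},
\[
\log\mu_{it}(\theta)=\sum_{s,j}w_s(j)\log\ell^*_{js}+\Xi,\qquad
\Xi=\sum_{s,j}w_s(j)\log\frac{\pi_j(\omega_{js})}{\pi^*_j(\omega_{js})}.
\]
By Lemma~\ref{lem:sum}, the first sum is within $C\sqrt{\log t}$ of $\frac d2\log t$ in $L^1$. The terms of $\Xi$ are independent, and $\E\,\Xi=-\Gamma_{it}$. Pinsker's inequality gives
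\[
\log^2\frac{\pi_j(k)}{\pi_j^*(k)}\le\frac{(\pi_j(k)-\pi^*_j(k))^2}{b^2}\le CD_j .
\]
Since $w_s(j)\le1$, it follows that $\mathrm{Var}\,\Xi\le C\Gamma_{it}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Put $\bar q_{js}=q_{js}$ for $j\notin\Sd$ and $\bar q_{js}=\pi_j^*$ for $j\in\Sd$. Iterating \eqref{eq:gen} gives
\begin{equation}\label{eq:opt}
\log\tilde\mu_{it}\ge U+\Xi-Y,
\end{equation}
where $\Xi$ is as above and
\[
U=\sum_s\sum_{j\notin\Sd}w_s(j)\log\ell^*_{js},\qquad
Y=\sum_{s,j}w_s(j)\log\frac{\tilde q_{js}(\omega_{js})}{\bar q_{js}(\omega_{js})}.
\]
As before, $\Xi$ has mean $-\Gamma_{it}$ and variance at most $C\Gamma_{it}$.

Average over the random models and condition on the signals before time $s$. By Laplace's rule of succession, the signals at time $s$ are then independent with laws $\bar q_{js}$. For $0\le w\le1$, Jensen's inequality gives $\sum_k\bar q(k)(\tilde q(k)/\bar q(k))^w\le1$. Hence $\E e^Y\le1$, and $\Prob(Y>z)\le e^{-z}$.

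It remains to show that $U/\log t\to d/2$ in probability. Fix $\delta>0$ and define
\[
J=\{j\notin\Sd:\min_k\pi^*_j(k)\ge\delta\},\qquad \Delta=\sum_{s\le t}\frac1s\sum_{j\notin J}w_s(j).
\]
An agent outside $\Sd$ misses $J$ with probability at most $Kd\delta$. Using Lemma~\ref{lem:walk}(1) for the agents in $\Sd$, we get $\E\Delta\le Kd\delta(1+\log t)+C|\Sd|$.

Condition on the models. Write $U=U_1+U_2$, where $U_1$ collects the agents in $J$. Lemma~\ref{lem:sum}, with $\delta$ in place of $b$, gives
\[
\E\big|U_1-\tfrac d2\log t\big|\le C_\delta\sqrt{\log t}+d\Delta .
\]
Lemma~\ref{lem:mart} and Jensen's inequality give $\E U_2\le d\Delta$ and $\E e^{-U_2}\le1$. Hence $\E|U_2|\le d\Delta+2$. Averaging over the models,
\[
\limsup_{t\to\infty}\E\Big|\frac U{\log t}-\frac d2\Big|\le2Kd^2\delta .
\]
Letting $\delta\to0$ proves the lower bound.

For the log-linear rule, \eqref{eq:opt} is an equality and $-Y=\sum_s\sum_{j\in\Sd}w_s(j)\log\ell^*_{js}$. Lemmas~\ref{lem:sum} and \ref{lem:walk}(1) give $\E|Y|=O(\sqrt{\log t})$. This proves the reverse inequality.
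\end{proof}

\section{Learning with Negative Exponents}\label{sec:neg}

\subsection{Recurrent Networks}

\begin{lemma}\label{lem:pin}
Let the network be recurrent, let $p<0$, and let $\theta$ be false. Then for every $i$, $\limsup_{t\to\infty}t^{-1}\log\mu_{it}(\theta)<0$ almost surely.
\end{lemma}

\begin{proof}
Let $a=-p$, choose a dissenter $o$, and put $\delta=aD_o$. For a finite connected set $\mathcal N$ containing $i$ and $o$, let $f$ be the probability that a walk from $o$ is at $o$ at some positive time before it leaves $\mathcal N$. By recurrence, we can choose $\mathcal N$ so that $e^\delta f>1$.

Let $\varrho$ and $\phi>0$ be the Perron eigenvalue and right eigenvector of
\[
[\mathbf B]_{jj'}=e^{\delta\one\{j=o\}}[\A]_{jj'},\qquad j,j'\in\mathcal N .
\]
We claim that $\varrho>1$. Otherwise $\phi\ge\mathbf B\phi$. Iterating this until the walk returns to $o$ or leaves $\mathcal N$ gives $\phi(o)\ge e^\delta f\phi(o)$, a contradiction.

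The matrix $[\mathbf P]_{jj'}=[\mathbf B]_{jj'}\phi(j')/(\varrho\phi(j))$ is stochastic, irreducible and aperiodic. Let $\nu$ be its stationary law. For a path $x$ in $\mathcal N$ with $x_t=i$, the ratio of its probability under $\A$ to its probability under $\mathbf P$ is
\[
\varrho^{t-1}\,e^{-\delta\#\{2\le s\le t:\,x_s=o\}}\,\phi(i)/\phi(x_1).
\]
Restrict \eqref{eq:path} to these paths and apply Jensen's inequality under $\mathbf P$. This gives
\[
-a\log\mu_{it}(\theta)\ge t\log\varrho-C-\sum_{s\le t}\sum_{j\in\mathcal N}[\mathbf P^{t-s}]_{ij}\big(a\log\ell_{js}+\delta\one\{j=o\}\big).
\]
The powers of $\mathbf P$ converge geometrically, and $b\le\ell_{js}\le s+d$. So replacing $[\mathbf P^{t-s}]_{ij}$ by $\nu_j$ changes the sum by $O(\log t)$. By the strong law, $q_{js}\to\pi_j^*$ and $t^{-1}\log\Lambda_j(t)\to-D_j$ almost surely. Therefore
\[
\liminf_{t\to\infty}\frac{-a\log\mu_{it}(\theta)}t\ge\log\varrho+a\sum_j\nu_jD_j-\delta\nu_o\ge\log\varrho>0. \qedhere
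\]
\end{proof}

\subsection{The Barrier and the Harmonic Endpoint}

\begin{proof}[Proof of Theorem~\ref{thm:bar}]
Iterating \eqref{eq:gen} with $p=-1$ gives
\[
\frac1{\tilde\mu_{it}}\le\Ew\prod_{s\le t}\frac{\tilde q_{X_ss}(\omega_{X_ss})}{\pi_{X_s}(\omega_{X_ss})}.
\]
Given $\F_{s-1}$, the factor of agent $j$ has mean $\sum_k\tilde q_{js}(k)\pi^*_j(k)/\pi_j(k)\le1+\epsilon\one\{j=o\}$. Stopping the walk at its first visit to $o$ shows that $G_t(i,o)\le G_t(o,o)$. Expanding the product and using the Markov property, we obtain
\[
\E\frac1{\tilde\mu_{it}}\le\Ew\prod_{s\le t}\big(1+\epsilon\one\{X_s=o\}\big)\le\sum_{n\ge0}\big(\epsilon G_t(o,o)\big)^n\le2 .
\]
Markov's inequality gives the bound. On a transient network, take $\epsilon=1/(2G_\infty(o,o))$ and any $\pi_o\ne\pi^*_o$ sufficiently close to $\pi_o^*$.
\end{proof}

Lowering the exponent to $-1$ or below does not get around the barrier, because the truth is then no longer accepted.

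\begin{lemma}\label{lem:harm}
On an infinite network, the rule with $p=-1$ satisfies $\mu_{it}(\theta^*)\to1$ in probability.
\end{lemma}

\begin{proof}
Fix a large $s_0$. Let $I(x)$ be the indicator that $V_{x_ss}\le s^{-4/5}$ for all $s_0<s\le t$, and put
\[
W=\Ew\big[I(X)/L^*_t(X)\big]\le1/\mu_{it}(\theta^*).
\]

\emph{First moment.} By Lemma~\ref{lem:mart}, $1/L^*_t(x)$ is the density of a probability measure $\mathbb Q_x$. Under $\mathbb Q_x$, a signal $\omega_{ju}$ with $j\ne x_u$ still has law $\pi_j^*$ given the past. Let $x$ be thin, $s>s_0$ and $j=x_s$. In \eqref{eq:T}, the times with $x_u=j$ contribute at most $s^{11/20}$ to each coordinate. The remaining terms form a martingale with bounded increments.

The event $V_{js}>s^{-4/5}$ requires a coordinate of $T_s$ of size at least $cs^{3/5}$. By Azuma's inequality, its $\mathbb Q_x$-probability is at most $C\exp(-cs^{1/5})$. Summing over $s>s_0$ and using Lemma~\ref{lem:walk}(2), we find that $\E W\to1$ as $s_0\to\infty$, uniformly in $t$.

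\emph{Second moment.} For two fixed sequences, the factors at time $s$ are conditionally independent with mean one unless the sequences meet at time $s$. If they meet, the product has conditional mean $1+V_{x_ss}$. This is always at most $1/b$, and for $s>s_0$ the predictable cutoff in $I$ restricts it to at most $1+s^{-4/5}$. With $B=1$ in Lemma~\ref{lem:walk}(3), we get
\[
\E W^2\le\Ew Z+b^{-s_0}\,\Ew\big[Z;\ X_s=X_s'\text{ for some }s\le s_0\big].
\]
The event in the last term has probability at most $Cs_0(t-s_0)^{-1/2}$, and $\Ew Z^2\le2$. By the Cauchy--Schwarz inequality, $\limsup_{t\to\infty}\E W^2\le2^{1/\lambda}$.

Thus $\limsup_t\E(W-1)^2\to0$ as $s_0\to\infty$. Since $\E[1/\mu_{it}(\theta^*)]=1$,
\[
\E|1/\mu_{it}(\theta^*)-1|\le(1-\E W)+\E|W-1| .
\]
Let $t\to\infty$ and then $s_0\to\infty$.
\end{proof}

\subsection{Fading Weights}

\begin{proof}[Proof of Theorem~\ref{thm:fade}]
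Let $a=-p$ and $U_t(j)=\mu_{jt}(\theta^*)^{-a}$. The representation \eqref{eq:path} holds when the step from $X_s$ to $X_{s-1}$ uses $\A_s$. Lemma~\ref{lem:decay} is uniform over sequences, so $\E U_t(j)\le Ct^{-c_1}$ for some $c_1>0$.

Moreover, $\E[U_t\mid\F_{t-1}]\le\A_tU_{t-1}$ entrywise. Hence $Y_t=[\A_{2n}\cdots\A_{t+1}U_t]_i$ is a nonnegative supermartingale for $n\le t\le2n$. It satisfies
\[
Y_t\ge U_t(i)\prod_{s=t+1}^{2n}(1-1/s)\ge U_t(i)/2 .
\]
The maximal inequality gives
\[
\Prob\Big(\max_{n\le t\le2n}U_t(i)>n^{-c_1/2}\Big)\le Cn^{-c_1/2}.
\]
Summing over $n=T,2T,4T,\dots$ proves the first claim.

For the second claim, fix an agent $j$ at distance $r$ from $i$, and let $t>r$. In \eqref{eq:path}, keep only one path, which goes from $i$ to $j$ in $r$ steps and then stays there. Its probability is at least $(\eta/t)^r/t$. Since every update is at most $t+d$,
\[
\log\mu_{it}(\theta)\le\log\Lambda_j(t-r)+r\log(t+d)+\frac{\log t+r\log(t/\eta)}a .
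\]
Divide by $t$ and use $t^{-1}\log\Lambda_j(t)\to-D_j$. There are only countably many $j$, so the claim follows.
\end{proof}

\section{The Effects of DeGroot Aggregation and Other Positive Exponents}\label{sec:pos}

In this section the network is infinite, $p>0$, and $\gamma=p(1+p)d/2$. Fix $0<\epsilon<1$ and put $s_0=\lceil t^\epsilon\rceil$. We call a quantity \emph{negligible} if it is $O(t^{-N})$ for every $N$. By Lemma~\ref{lem:walk}(2), the probability that $X$ is not thin is negligible.

For a sequence $x$, let $H_x$ be the event that
\[
V_{x_ss}\le s^{-4/5}\ \text{ for all }s_0<s\le t,\qquad\text{and}\qquad\Big|\sum_{s_0<s\le t}V_{x_ss}-d\log\frac t{s_0}\Big|\le2 .
\]
Since $\sum_ss^{-6/5}<\infty$, equation \eqref{eq:F} shows that on $H_x$, for large $t$,
\begin{equation}\label{eq:prodF}
c\,(t/s_0)^\gamma\le\prod_{s_0<s\le t}F_{x_ss}(p)\le C\,(t/s_0)^\gamma .
\end{equation}

\begin{lemma}\label{lem:H}
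$\Prob(H_x^c)$ is negligible, uniformly over thin $x$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:V}, the first condition fails with negligible probability. For each agent $j$, put
\[
Y_j=\sum_{s_0<s\le t:\ x_s=j}\min(V_{js},s^{-4/5}).
\]
These variables are independent, and their means sum to $d\log(t/s_0)+o(1)$. For $u\ge s_0$, a thin sequence visits $j$ at most $(2u)^{11/20}$ times during $(u,2u]$. Summing over $u=s_0,2s_0,4s_0,\dots$ gives $0\le Y_j\le Cs_0^{-1/4}$.

The variances therefore sum to at most $Cs_0^{-1/4}\log t$. By Bernstein's inequality, $\sum_jY_j$ deviates from its mean by more than one with probability at most $2\exp(-cs_0^{1/4}/\log t)$.
\end{proof}

The next lemma shows that the polynomial gain survives when the walk is restricted to a moderately unlikely set of paths.

\begin{lemma}\label{lem:low}
Let $E_t$ be deterministic sets of paths with $\Pw(E_t)\ge1/t$ for large $t$. With probability tending to one,
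\[
\Ew\big[L_t^*(X)^p;E_t\big]\ge c\,\Pw(E_t)\,t^{\gamma-(\gamma+p)\epsilon}.
\]
\end{lemma}

\begin{proof}
Call a time $s\in(s_0,t]$ \emph{active} for $x$ if $V_{x_uu}\le u^{-4/5}$ for all $s_0<u\le s$ and $\sum_{s_0<u\le s}V_{x_uu}\le d\log t+2$. This event is $\F_{s-1}$-measurable. Define
\[
M(x)=\prod_{s\text{ active}}\frac{(\ell^*_{x_ss})^p}{F_{x_ss}(p)},
\]
so that $\E[M(x)\mid\F_{s_0}]=1$. By \eqref{eq:F}, there is a constant $B$ such that, for large $t$, an active factor has conditional second moment
\[
F_{x_ss}(2p)/F_{x_ss}(p)^2\le1+BV_{x_ss}.
\]

This has two consequences. First, $M(x)^2\exp(-B\sum_{s\text{ active}}V_{x_ss})$ has mean at most one, so
\begin{equation}\label{eq:M2}
\E M(x)^2\le Ct^{Bd}.
\end{equation}
Second, factors belonging to different agents are conditionally independent, so
\[
\E[M(x)M(x')]\le\prod_{s_0<s\le t}\big(1+Bs^{-4/5}\one\{x_s=x'_s\}\big).
\]
Let $W=\Ew[M(X)\mid E_t]$. Then $\E W=1$. Jensen's inequality and Lemma~\ref{lem:walk}(3) give
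\[
\E W^2\le\Ew[Z\mid X,X'\in E_t]\le(2t^2)^{1/\lambda}\to1 .
\]
Hence $W\to1$ in probability.

Let $H'_x$ be the event $L^*_{s_0}(x)\ge t^{-\epsilon}$. It is $\F_{s_0}$-measurable, so Lemma~\ref{lem:mart} gives $\E[M(x);(H'_x)^c]=\Prob((H_x')^c)\le t^{-\epsilon}$. For thin $x$, the quantity $\E[M(x);H_x^c]$ is negligible by \eqref{eq:M2}, Lemma~\ref{lem:H} and the Cauchy--Schwarz inequality. Paths that are not thin have negligible probability even given $E_t$. Therefore
\[
W'=\Ew\big[M(X)\,\one\{X\text{ is thin}\}\,\one_{H_X\cap H'_X}\mid E_t\big]
\]
satisfies $\E|W-W'|\to0$, and so $W'\to1$ in probability.

On $H_x$ every time in $(s_0,t]$ is active. By \eqref{eq:prodF}, on $H_x\cap H_x'$ we have $L^*_t(x)^p\ge c\,t^{-p\epsilon}(t/s_0)^\gamma M(x)$. Averaging over $E_t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $E_t$ be the event in Lemma~\ref{lem:avoid}. On $E_t$ the walk is in $\Sd$ at most $r$ times, so $L_t(X)\ge b^rL^*_t(X)$. By \eqref{eq:path} and Lemma~\ref{lem:low}, with probability tending to one,
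\[
\mu_{it}(\theta)^p\ge c\,(t\log t)^{-1/2}\,t^{\gamma-(\gamma+p)\epsilon}.
\]
Since $\epsilon$ is arbitrary, \eqref{eq:pos} follows.

Now let the network be $\mathbb Z$, let $0<p<1$, and fix $o\in\Sd$. We bound $\E\,\mu_{it}(\theta)^p=\Ew\,\E\,L_t(X)^p$ from above. For any event $H$, Lemma~\ref{lem:mart} and H\"older's inequality give
\[
\E[L_t(x)^p;H]\le(t+1)^{dp}\,\Prob(H)^{1-p}.
\]
So the paths that are not thin, and the events $H_x^c$ for thin $x$, make a negligible contribution.

For $j\in\Sd$, as $V_{js}\to0$ we have $F_{js}(p)\to1$ and
\[
\E[\ell_{js}^p\mid\F_{s-1}]\to\sum_k\pi_j^*(k)^{1-p}\pi_j(k)^p<1 .
\]
Hence there is $\rho<1$ such that $\E[\ell_{js}^p\mid\F_{s-1}]\le\rho F_{js}(p)$ whenever $j\in\Sd$, $s>s_0$, $V_{js}\le s^{-4/5}$ and $t$ is large.

Divide each factor $\ell_{x_ss}^p$ with $s>s_0$ by its conditional mean. The product of these quotients has mean one given $\F_{s_0}$. Bound the conditional means by the preceding estimate and \eqref{eq:prodF}, and use Lemma~\ref{lem:mart} up to time $s_0$. This yields
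\[
\E[L_t(x)^p;H_x]\le C(s_0+1)^{dp}\,t^\gamma\rho^{N(x)},\qquad N(x)=\#\{s>s_0:x_s=o\}.
\]
If $N(X)=n$, then the hitting time of $o$ or one of the next $n$ return times is at least $(t-s_0)/(n+1)$. On $\mathbb Z$, each of these times is at least $u$ with probability at most $Cu^{-1/2}$. Thus $\Pw(N(X)=n)\le C(n+1)^{3/2}t^{-1/2}$, and $\Ew\rho^{N(X)}\le Ct^{-1/2}$.

We conclude that $\E\,\mu_{it}(\theta)^p\le Ct^{\gamma-1/2+dp\epsilon}$. Markov's inequality gives the matching upper bound.
\end{proof}

All cases of the classification are now in place.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $p\le-1$, the truth is not accepted, by Lemma~\ref{lem:harm} and the monotonicity of the beliefs in $p$.

If $-1<p<0$, then \eqref{eq:path} and Lemma~\ref{lem:decay} give $\E\,\mu_{it}(\theta^*)^p\to0$, so the truth is accepted. On a recurrent network, Lemma~\ref{lem:pin} shows that every false hypothesis is rejected. On a transient network, Theorem~\ref{thm:bar} supplies one that is not, since $\Psi^p_i\ge\Psi^{-1}_i$.

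If $p=0$, the truth is accepted by Theorem~\ref{thm:ll}. Suppose that $G_t(o,o)/\log t\to\infty$. By \eqref{eq:comp}, $\Gamma_{it}/\log t\to\infty$ for every false $\theta$, and so $\mu_{it}(\theta)\to0$ in probability. Otherwise $G_t(o,o)\le C\log t$ along a sequence of times tending to infinity. Let $o$ be the only dissenter, with $0<D_o\le d/(4C)$. Then $\mu_{ot}(\theta)\to\infty$ in probability along this sequence.

If $p>0$, choose $K$ with $p(1+p)(K-1)>1$. By Theorem~\ref{thm:pos}, every hypothesis with a single dissenter is accepted.
\end{proof}

\section{Lattice Examples}\label{sec:ex}

Give each agent of $\mathbb Z^n$ weight $1/2$ on itself and equal weights on its neighbors. On the line, $G_t(o,o)$ is of order $\sqrt t$, so the exponents that learn are $-1<p\le0$. On the plane it is of order $\log t$, and they are $-1<p<0$. For $n\ge3$ the lattice is transient, and no exponent learns.

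For binary signals on the line, Theorem~\ref{thm:pos} gives a finer picture. A false hypothesis with finitely many dissenters is rejected if $0<p<(\sqrt5-1)/2$, and accepted if $p>(\sqrt5-1)/2$.

On the plane, the two terms in Theorem~\ref{thm:ll} have the same order. This produces the critical divergence
\[
D_c=\frac{\pi(K-1)}4 .
\]

\begin{corollary}\label{cor:plane}
Use the log-linear rule with the weights above. Let the origin $o$ be the only dissenter, with divergence $D$. Keep $K$, $b$ and $D$ fixed. All limits below are in probability.
\begin{enumerate}
\item On $\mathbb Z^2$, if $1+|i_t|=t^{\alpha+o(1)}$ with $0\le\alpha<1/2$, then
\[
\frac{\log\mu_{i_tt}(\theta)}{\log t}\to\frac2\pi\big(D_c-(1-2\alpha)D\big).
\]
\item On the square torus with $m\ge9$ agents, if $D>D_c$, then $\mu_{ot}(\theta)\to0$ as $t\to\infty$, uniformly in $m$.
\item On the same tori, let $D<D_c$ and $T_m=\frac2\pi(D_c/D-1)\,m\log m$. Fix $0<\epsilon<1$ and let $m,t\to\infty$. Then $\mu_{ot}(\theta)\to\infty$ if $t\le(1-\epsilon)T_m$, and $\mu_{ot}(\theta)\to0$ if $t\ge(1+\epsilon)T_m$.
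\end{enumerate}
\end{corollary}

\begin{proof}
On $\mathbb Z^2$, the local limit theorem \cite[Ch.~2]{LL} gives
\[
[\A^n]_{io}=\frac2{\pi n}e^{-2|i|^2/n}+O(n^{-2}),
\]
uniformly in $i$. Hence $G_t(i,o)=\frac2\pi\log\frac t{1+|i|^2}+O(1)$ for $|i|^2\le t$. Theorem~\ref{thm:ll} proves part 1.

On the torus, the eigenvalues of $\A$ are indexed by the integer vectors $z\in(-\sqrt m/2,\sqrt m/2]^2$. They satisfy
\[
1-\sigma_z=\frac12\Big(\sin^2\frac{\pi z_1}{\sqrt m}+\sin^2\frac{\pi z_2}{\sqrt m}\Big),\qquad
\frac1{m(1-\sigma_z)}=\frac2{\pi^2|z|^2}+O\Big(\frac1m\Big)\quad(z\ne0).
\]
Therefore
\[
G_t(o,o)=\frac tm+\frac2{\pi^2}\sum_{z\ne0}\frac{1-\sigma_z^t}{|z|^2}+O(1).
\]
The terms with $|z|^2\le m/t$ sum to $O(1)$, because $1-\sigma_z^t\le Ct|z|^2/m$. In the other terms, deleting $\sigma_z^t\le e^{-ct|z|^2/m}$ changes the sum by $O(1)$. What remains is $\pi\log\min(t,m)+O(1)$. Thus, uniformly in $t$ and $m$,
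\[
G_t(o,o)=\frac tm+\frac2\pi\log\min(t,m)+O(1).
\]

Note that $d/2=2D_c/\pi$. The last display implies $G_t(o,o)\ge\frac2\pi\log t-C$. For $D>D_c$ this gives $\Gamma_{ot}-\frac d2\log t\ge(1-D_c/D)\Gamma_{ot}-C$, and part 2 follows from Theorem~\ref{thm:ll}.

For part 3, write
\[
\frac d2\log t-\Gamma_{ot}=\frac2\pi(D_c-D)\log\min(t,m)-\frac{Dt}m+\frac d2\log\max\Big(1,\frac tm\Big)+O(1).
\]
For large $m$ and $t$, this is at least $c(\log t+\Gamma_{ot})$ if $t\le(1-\epsilon)T_m$. It is at most $-c(\log t+\Gamma_{ot})$ if $t\ge(1+\epsilon)T_m$. Apply Theorem~\ref{thm:ll} once more.
\end{proof}

On the plane, then, every fixed agent accepts the false hypothesis when $D<D_c$. This includes the dissenter, who would reject it exponentially fast if left alone. When $D>D_c$, rejection spreads to distance $t^{(1-D_c/D)/2+o(1)}$, in the sense of part 1. By Theorem~\ref{thm:opt}, when the other agents' models are uniformly random, no rule of order at least $0$ with predictions based on past signals has a smaller threshold.

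For binary signals, $D_c\approx0.785$. The false hypotheses simulated in \cite{HUKJ} have divergence at most about $0.08$ per agent. A lone dissenter of that strength lies well below the threshold.

\section{Conclusion}\label{sec:con}

Scoring a hypothesis against a vacuous model turns every agreeing agent into a source of support for it. Under unlimited prior evidence, we determined when a counterexample overcomes this support on an infinite network. The DeGroot rule never learns, and the log-linear rule learns exactly when the Green function outgrows $\log t$. Exponents in $(-1,0)$ extend learning to all recurrent networks. With fixed weights, neither a power mean nor a rule above the harmonic mean goes further, whereas fading weights remove the restriction.

Several questions remain open. Our lower bounds do not cover aggregation functions, other than power means, that fall below the harmonic mean. We have not decided the critical case $D=D_c$ on the plane, or the case $p(1+p)(K-1)=1$ on the line. With fixed weights we proved acceptance of the truth only in probability. It would also be useful to know how much finite prior evidence is needed before these thresholds become visible.

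\end{document}
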